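# A Critical Boundary Layer Width for Cascaded Quaternion Sliding Mode Control of Quadrotors with Inertia Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far thinner boundary layers can improve the quaternion sliding mode flight controller of Yazdanshenas and Faieghi. We assume exact measurements, ideal actuators, and winds that are bounded only in amplitude. If the roll inertia has a relative error $\mu>0$, the position layer has an explicit critical width $\phi^\star$, proportional to $\mu$ and to the wind bound $D$. Below this width, with a sufficiently thin attitude layer, some wind carries the vehicle from hover to infinity, however small $D$ and however large the constant attitude gain. The constant in $\phi^\star$ is sharp for small planar winds and high attitude gain, under a mild condition on the inertia ratio. In three dimensions, with fixed slopes and position gains and a thin attitude layer, the best accuracy is of order $\mu D$ when $\mu$ and $D$ are small and the roll error is the largest inertia error. Adaptation does not remove the obstruction: for every $D>0$ and every sufficiently thin position layer, some wind makes the position error and three adaptive gains unbounded. This disproves the boundedness theorem stated for the adaptive controller.

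## I. Introduction

### A. Motivation

In sliding mode control (SMC), a switching gain above the disturbance bound confines the error to a boundary layer. With ideal hardware, a thinner layer should therefore give a smaller error.

Yazdanshenas and Faieghi [1] apply this principle to both the position and the attitude loop of a quadrotor. They give a fixed-gain controller (QSMC) and an adaptive one (AQSMC) whose gains can also decrease. Their objective is an arbitrarily small ultimate error under uncertain inertia and bounded disturbances, without gain overgrowth.

Nesting the two loops creates a difficulty. The desired angular velocity is obtained by differentiating the position law, so it contains the wind divided by the layer width. With exact inertia, the feedforward torque cancels this term. Otherwise, a fraction of it enters the attitude sliding variable. When the wind varies quickly, the switching term regulates the *median* of that variable, while the attitude error follows its *mean*. A skewed ripple separates the two.

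### B. Contributions

Let $\mu>0$ be the relative error of the roll inertia and $D>0$ the wind bound. For hover with exact acceleration and jerk feedback, we prove the following.

i. **A lower bound (Theorem 1).** Let the attitude layer be sufficiently thin. If the position layer is thinner than an explicit $\phi^\star\propto\mu D$, then QSMC has unbounded worst-case error for every constant attitude gain. For any other width, the error is at least an explicit multiple of $\mu D$.

ii. **Sharpness (Theorem 2).** At any fixed multiple $\phi>\phi^\star$ of the critical width, the error is $O(\phi)$. This holds for small planar winds, a thin attitude layer, a high attitude gain, and an inertia ratio below an explicit limit.

iii. **A matching order in three dimensions (Theorem 3).** For small winds and small inertia errors, a suitable tuning attains an error proportional to $D$ times the largest relative inertia error.

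iv. **Gain overgrowth (Theorem 4).** With a sufficiently thin position layer, AQSMC can be driven from hover to unbounded gains and position error. For the remaining widths, the same happens for some wind bound and initial state. Hence Theorem 4 of [1] is false as stated.

These are worst-case results for this controller structure. They do not conflict with the experiments in [1], which use much thicker layers.

## II. Related Work

### A. Cascaded quadrotor control

The controller of [1] combines the cascade of Lee et al. [2] with the quaternion sliding variable of Lopez and Slotine [3]. The closest later analysis is by Lopez [4]. He proves exponential convergence for a known model and a linear position law, argues that bounded disturbances then cause bounded errors, and identifies acceleration and jerk feedback as a practical weakness. That work gives no instability result or accuracy limit.

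Kiran et al. [5] separate the wind into a matched part along the thrust axis and an unmatched lateral part. Our critical width is set by the vertical wind, which is the matched part.

### B. Boundary layers and dither

Boundary layers go back to Slotine and Sastry [6]. The familiar obstacles to thinning them are actuator dynamics, sampling, and sensor noise; see [7]. None of these is present here.

Our proofs borrow three ideas. A fast signal replaces a nonlinearity by its average, as in dither theory [8], [9]. Averaged trajectories can be followed over an infinite horizon, as in the relaxation theorem of [10]. Finally, a mean and a median differ by at most one standard deviation [11]. We prove the versions that we need. Freeman [12] gave an earlier example, of a different kind, in which small sensor disturbances defeat a globally stabilizing feedback.

### C. Adaptive switching gains

The adaptation law of [1] is a smoothed form of a law of Plestan et al. [13]. Roy et al. [14] point out that assuming an a priori bound on state-dependent uncertainty can invalidate such designs. Here the uncertainty seen by the inner loop is generated by the outer loop. To our knowledge, the resulting critical width has not been identified before.

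## III. Preliminaries

### A. Notations

The inertial axes are $e_1,e_2,e_3$, and vector components are indexed by $x,y,z$. The norm $\|\cdot\|$ is Euclidean, and $\tanh$ acts componentwise. The letters $c$ and $C$ denote positive constants that may change between formulas. All $O(\cdot)$ estimates are uniform in time.

### B. Quadrotor dynamics and control laws

With forces divided by the mass, the dynamics are

$$
\dot\xi=\nu,\quad \dot\nu=-ge_3+fRe_3+d,\quad \dot R=R\omega^\times,\quad J\dot\omega=-\omega\times J\omega+\tau .
$$

We call $d$ the wind. For hover at the origin with zero heading, the position law of [1] is

$$
s=\nu+\Lambda\xi,\quad u_i=K_i\tanh(s_i/\phi),\quad \kappa=ge_3-\Lambda\nu-u,\quad f=\kappa\cdot Re_3, \tag{1}
$$

where $\Lambda=\operatorname{diag}(\Lambda_i)$. Differentiation gives

$$
\dot\kappa_i=-k_i\dot s_i+\Lambda_i^2\nu_i-\dot K_i\tanh(s_i/\phi),\qquad k_i=\Lambda_i+\frac{K_i}{\phi}\operatorname{sech}^2(s_i/\phi). \tag{2}
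$$

The desired rotation $R_d$ has its third column along $\kappa$ and its second along $\kappa\times e_1$. Set $\omega_d=R^\top R_d(R_d^\top\dot R_d)^\vee$ and $\omega_e=\omega-\omega_d$. Let $(q_w,v)$ be the quaternion of $R_e=R_d^\top R$ with $q_w\ge0$. Every trajectory below has $q_w>0$, so the anti-unwinding sign never switches and $\dot v=\frac12(q_w\omega_e+v\times\omega_e)$. The attitude law is

$$
s_q=\omega_e+\Lambda_qv,\qquad
\tau=\omega\times\hat J\omega+\hat J\big[\dot\omega_d-\Lambda_q\dot v-K_q\tanh(s_q/\phi_q)\big]. \tag{3}
$$

All design parameters are positive. In QSMC, the gains are constant. In AQSMC, each gain above its threshold $K_i^{\rm th}$ obeys

$$
\dot K_i=\Gamma_i|s_i|\tanh(|s_i|/\phi-\epsilon_i). \tag{4}
$$

Each attitude gain obeys the same law with its own component of $s_q$ and width $\phi_q$. Constant factors are absorbed in $\Gamma_i$. Our gains never reach their thresholds, so the second branch of the law in [1] is not needed.

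### C. Planar flight

Let $J$ and $\hat J$ be diagonal, and set

$$\rho=\hat J_{11}/J_{11},\qquad \mu=|\rho-1|.$$

Call a wind *planar* if $d_x=0$. Under a planar wind, motion in the $(y,z)$ plane with pure roll is invariant. Indeed, $R_d$ is then a pure roll and the gyroscopic terms vanish.

Write the thrust axis as $b=(\sin\theta,\cos\theta)$. Let $\theta_d$ be the corresponding angle of $\kappa$, and put $\theta_e=\theta-\theta_d$ and $Q(\theta)=\Lambda_q\sin(\theta/2)$. For $\kappa\neq0$ and $|\theta_e|<\pi$, the closed loop is

$$
\dot\nu=(\kappa\cdot b)b-ge_3+d, \tag{5}
$$

$$
\ddot\theta=\rho\Big[\ddot\theta_d-\tfrac{d}{dt}Q(\theta_e)-K_q\tanh(s_q/\phi_q)\Big],\qquad s_q=\dot\theta_e+Q(\theta_e).
$$

In planar statements, the index $q$ refers to the roll axis. Define $\zeta=\theta/\rho-\theta_d$ and $p=\dot\zeta+Q(\theta_e)$. The attitude equation becomes

$$
\dot\zeta=p-Q(\theta_e),\qquad \dot p=-K_q\tanh(s_q/\phi_q),\qquad \theta_e=\rho\zeta+(\rho-1)\theta_d, \tag{6}
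$$

where

$$
s_q=p+(1-1/\rho)\dot\theta=\rho p+(\rho-1)\big(\dot\theta_d-Q(\theta_e)\big). \tag{7}
$$

In these variables the system is locally Lipschitz and does not contain $\dot d$. Each wind therefore determines a unique solution.

Since $\dot\theta_d=(\kappa_z\dot\kappa_y-\kappa_y\dot\kappa_z)/\|\kappa\|^2$, (2) shows that the coefficient of $\dot s$ in $\dot\theta_d$ is

$$
a=(-\kappa_zk_y,\ \kappa_yk_z)/\|\kappa\|^2. \tag{8}
$$

### D. Bounded real lemma

**Lemma 1 (Strict bounded real lemma [15]).** *Suppose that $A_0$ is Hurwitz and $C_0(\lambda I-A_0)^{-1}B_0+D_0$ has $H_\infty$ norm less than one. Then there is a symmetric $P$ for which*

$$2X^\top P(A_0X+B_0w)+\|C_0X+D_0w\|^2-\|w\|^2$$

*is negative definite in $(X,w)$.*

## IV. Problem Statement

A *wind of level $D$* is a $C^1$ function with $|d_i(t)|\le D$ for all $i$ and $t$. A flight starts *from hover* if $R(0)=I$ and $\xi,\nu,\omega,d$ vanish at $t=0$. Define

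$$E=\sup_d\ \limsup_{t\to\infty}\|\xi(t)\|,$$

where the supremum is over flights from hover in winds of level $D$. A solution that ceases to exist counts as infinite error.

**Problem Statement:** *Determine for which widths $\phi$ the error $E$ is finite, and how small it can be made, under the following assumptions.*

**Assumption 1.** The mass is known, there is no torque disturbance, and $J$ and $\hat J$ are diagonal.

**Assumption 2.** The actuators are ideal and the derivatives in (3) are exact, as in the analysis of [1].

**Assumption 3.** The position axes share one width $\phi$. The attitude axes share $\Lambda_q$, $\phi_q$ and, in QSMC, $K_q$.

This is a special case of the setting of [1], so our counterexamples apply there. We proceed in three parts:

i. We show which attitude errors a ripple can sustain.

ii. We derive the limits of QSMC and the matching upper bounds.

iii. We treat the adaptive gains.

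## V. Ripple in the Attitude Loop

A *virtual flight* is a pair of smooth functions $\bar\xi:[0,\infty)\to\mathbb R^2$ and $\bar\theta:[0,\infty)\to\mathbb R$, together with initial gains. The definitions in Section III give its signals $\bar s,\bar K_y,\bar K_z,\bar\kappa,\bar\theta_d,\bar\theta_e,\bar s_q,\bar\zeta,\bar p,\bar a$. Equation (5) defines its wind $\bar d$. The equation for $\dot p$ is **not** imposed, so a virtual flight may ignore its attitude controller.

Put $W(t)=1$ for QSMC and $W(t)=1+t$ for AQSMC. A virtual flight is *regular* if $\dot{\bar s}$ and $\ddot{\bar s}$ are bounded and

$$|\bar\theta_e|\le\pi/2,\qquad \bar K_y,\bar K_z\le CW,\qquad \|\bar\kappa\|\ge cW.$$

For AQSMC we also require $\inf_t\bar K_i>K_i^{\rm th}$ for $i=y,z$, and $K_q(0)>K_q^{\rm th}$.

By (7) and (8), a ripple of amplitude $r$ in $\dot s$ can displace $s_q$ by

$$N(t)=\mu r\|\bar a(t)\|_1 .$$

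The next lemma turns this displacement into a lasting bias.

**Lemma 2 (Realization of virtual flights).** *For each $\lambda\in(0,1)$ there are $\gamma,L>0$, depending only on $\lambda$ and, for AQSMC, on $\epsilon_q$, with the following property. Suppose that a regular virtual flight satisfies $D>r+\sup_t\|\bar d\|_\infty$ and, at all times,*

$$
N\ge L\phi_q,\qquad |\bar s_q|\le\lambda N,\qquad |\dot{\bar p}|\le\tfrac12\gamma K_q(0). \tag{9}
$$

*Then for every $\varepsilon>0$ there is a planar wind of level $D$, with $d(0)=\bar d(0)$, whose solution from the initial state of the virtual flight satisfies*

$$\|\xi-\bar\xi\|+|\theta-\bar\theta|\le\varepsilon\qquad\text{for all }t\ge0.$$

*For QSMC, $\dot d$ is bounded. For AQSMC, $|K_i-\bar K_i|\le\varepsilon$ for $i=y,z$, and $K_q(t)\ge K_q(0)+\Gamma_q\phi_qt-\varepsilon$.*

*Proof.* We prescribe the position, solve the attitude equations, and recover the wind from (5). A tilde denotes an actual signal minus its virtual value.

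*Step 1: A skewed profile.* Fix $\lambda<\lambda'<\lambda''<1$. Consider the step function on $[0,1]$ that equals $\lambda''$ on an interval of length $1/(1+\lambda'')>\frac12$ and equals $-1$ elsewhere. Its mean is zero. Compressing it slightly and mollifying gives $\chi\in C_c^\infty(0,1)$ with

$$|\chi|\le1,\qquad \int_0^1\chi=0,\qquad \chi\ge\lambda'\text{ on an interval of length }\tfrac12+\gamma,$$

for some $\gamma>0$. Choose $Z>0$ with $\tanh Z\ge1/(1+2\gamma)$. For AQSMC, also require $Z\tanh(Z-\epsilon_q)\ge2+2\epsilon_q$. Set $L=(Z+1)/(\lambda'-\lambda)$.

*Step 2: The position.* Let $\eta>0$ be small. The constants below do not depend on $\eta$. Put $t_0=0$, $h_j=\eta^2/W(t_j)^2$ and $t_{j+1}=t_j+h_j$, so that $t_j\to\infty$. Starting from $\tilde s(0)=\tilde\xi(0)=0$, prescribe on the cell $[t_j,t_{j+1}]$

$$
\dot{\tilde s}_i=\varsigma_j\,r\operatorname{sgn}\big((\rho-1)\bar a_i(t_j)\big)\,\chi\big((t-t_j)/h_j\big).
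$$

Here $\varsigma_j=1$ if $\tilde p(t_j)\ge0$, and $\varsigma_j=-1$ otherwise. This determines $\xi,K_y,K_z,\kappa,\theta_d$ on the cell. We then obtain $\zeta,p,K_q$ from (4), (6) and (7), with $\tilde\zeta(0)=\tilde p(0)=0$.

Because $\chi$ has mean zero, $\tilde s(t_j)=0$ and $\tilde s=O(\eta^2/W^2)$. Hence $\tilde\xi,\tilde\nu=O(\eta^2)$. For AQSMC, the right side of (4) is globally Lipschitz in $s_i$ and $W^{-2}$ is integrable. Thus $\tilde K_i=O(\eta^2)$, and the position gains stay above their thresholds.

Regularity implies that $\bar\nu$ is bounded and $\dot{\bar K}_i=O(W)$. From (1) and (2),

$$\tilde\kappa=O(\eta^2),\qquad \dot{\tilde\kappa}_i=-\bar k_i\dot{\tilde s}_i+O(\eta^2),\qquad \dot\kappa,\dot{\bar\kappa}=O(W).$$

Since $\|\bar\kappa\|\ge cW$, both $\bar a$ and $\dot{\bar a}$ are bounded, and

$$
\tilde\theta_d=O(\eta^2/W),\qquad \dot{\tilde\theta}_d=\bar a\cdot\dot{\tilde s}+O(\eta^2). \tag{10}
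$$

These estimates hold for every sequence of signs $\varsigma_j$.

*Step 3: The attitude.* Work on an initial interval on which $|\tilde p|\le\eta/W$, $|\theta_e|\le2$ and, for AQSMC, $K_q$ is above its threshold. By the mean value theorem,

$$\dot{\tilde\zeta}=\tilde p-\beta(t)\big(\rho\tilde\zeta+(\rho-1)\tilde\theta_d\big),\qquad \tfrac12\Lambda_q\cos1\le\beta\le\tfrac12\Lambda_q .$$

Therefore $\tilde\zeta,\tilde\theta_e,\tilde\theta=O(\eta/W)$, which keeps $|\theta_e|<2$. Equations (7) and (10) give

$$s_q=\bar s_q+\varsigma_jN\chi+O(\eta).$$

It follows that $s_q$ and $\dot K_q$ are bounded and that $K_q,\dot{\tilde p}=O(W)$. For small $\eta$, (9) also gives $\varsigma_js_q\ge Z\phi_q$ on a fraction $\frac12+\gamma$ of each cell.

For AQSMC, we have $\dot K_q\ge\Gamma_q\phi_q(2+2\epsilon_q)$ on that fraction and $\dot K_q\ge-\Gamma_q\phi_q\epsilon_q$ elsewhere. Thus $K_q$ gains at least $\Gamma_q\phi_qh_j$ over each cell and varies by $O(\eta^2)$ within it. This proves the claim about $K_q$ and keeps it above its threshold.

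For both controllers, the cell average of $\varsigma_j\tanh(s_q/\phi_q)$ is at least

$$(\tfrac12+\gamma)\tanh Z-(\tfrac12-\gamma)\ge\gamma .$$

Using (6), (9) and $K_q(t_j)\ge K_q(0)$, we obtain

$$\varsigma_j\big[\tilde p(t_{j+1})-\tilde p(t_j)\big]\le-\tfrac12\gamma K_q(0)h_j+O(h_j^2)\le-\tfrac14\gamma K_q(0)h_j.$$

Within the cell, $\tilde p$ varies by at most $C\eta^2/W(t_j)$. Consequently,

$$|\tilde p(t_{j+1})|\le\max\big\{|\tilde p(t_j)|-\tfrac14\gamma K_q(0)h_j,\ C\eta^2/W(t_j)\big\}.$$

The function $\eta/(2W)$ decreases at rate at most $\eta/2$. For small $\eta$, induction therefore gives $|\tilde p(t_j)|\le\eta/(2W(t_j))$ for every $j$, and $|\tilde p|<\eta/W$ inside the cells. None of the conditions defining the initial interval can fail, so the estimates hold for all time.

*Step 4: The wind.* Define $d$ by (5). It is $C^1$. Since $\|\kappa\|\,|\tilde\theta|=O(\eta)$,

$$d=\bar d+\dot{\tilde s}+O(\eta),$$

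so $d$ has level $D$ for small $\eta$. The ripple vanishes near $t=0$, so the initial state and $d(0)$ are as required. By uniqueness, this fixed function of time produces the constructed trajectory. For QSMC the cells have equal length, so $\ddot\nu$ is bounded. So are $\kappa$, $\dot\kappa$ and $\dot\theta=s_q-Q(\theta_e)+\dot\theta_d$, and hence $\dot d$. ∎

## VI. Fixed-Gain Flight Control

Throughout this section, the slopes $\Lambda,\Lambda_q$ and the position gains $K_i$ are fixed.

### A. Lower bound

When the lateral switching term saturates, it requests the tilt $\vartheta^\star=\arctan(K_y/g)$. If a ripple can sustain an attitude error of this size, the vehicle stays level and receives no restoring force. This leads to the critical width

$$
\boxed{\ \phi^\star=\frac{2\mu DK_z}{g\Lambda_q}\,\cos\vartheta^\star\cos\frac{\vartheta^\star}{2}\ } \tag{11}
$$

**Theorem 1 (Limits of QSMC).** *Under Assumptions 1–3, let $\mu>0$ and $D>0$.*

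*(i) For each $\phi<\phi^\star$ and all sufficiently small $\phi_q$, the following holds for every $K_q>0$. Some planar wind of level $D$ with bounded derivative takes the vehicle from hover to $\xi_y\to\infty$.*

*(ii) For an arbitrary $\phi_q$, the same conclusion holds whenever $\phi\le c\mu D$. Here $c>0$ depends only on $g,K_y,K_z,\Lambda_q,\phi_q$.*

*(iii) For each $\phi>0$, all sufficiently small $\phi_q$, and every $K_q>0$,*

$$E\ge\frac{\phi^\star}{2\Lambda_y}\operatorname{arsinh}\frac{2g}{K_z}.$$

*Proof.* Take $\bar\theta=0$ and $\bar\xi=(Y(\delta t),0)$. Here $Y$ is smooth, nondecreasing and zero near $0$, and $Y'$ is eventually constant. This virtual flight is regular and starts from hover.

Put $\sigma=\Lambda_yY/\phi$ and $\vartheta=\arctan(K_y\tanh\sigma/g)$, so that $0\le\vartheta<\vartheta^\star$. As $\delta\to0$,

$$\bar d=O(\delta^2),\quad \dot{\bar p}=O(\delta),\quad \bar s_q=Q(\vartheta)+O(\delta),\quad \|\bar a\|_1\ge m(\sigma)/\phi-O(\delta),$$

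where (8) gives

$$m(\sigma)=\big(K_y\operatorname{sech}^2\sigma\cos^2\vartheta+K_z\sin\vartheta\cos\vartheta\big)/g.$$

The function $m$ is positive and has a positive limit at infinity, so $m\ge m_0>0$. For $\sigma>0$, substituting $K_y=g\tan\vartheta/\tanh\sigma$ yields

$$
\frac{\mu Dm(\sigma)}{\phi\,Q(\vartheta)}
=\frac{2\mu D}{\phi\Lambda_q}\cos\vartheta\cos\frac\vartheta2\Big(\frac{K_z}{g}+\frac{2}{\sinh2\sigma}\Big)
\ge\frac{\phi^\star}{\phi}\Big(1+\frac{2g}{K_z\sinh2\sigma}\Big). \tag{12}
$$

Suppose that the right side is at least some $\Xi>1$ along the flight. Choose $r<D$ and $\lambda<1$ with $\lambda r\Xi>D$. Then

$$\lambda\mu r\,m/\phi-Q(\vartheta)\ge(\lambda r-D/\Xi)\mu m_0/\phi>0.$$

If $\phi_q<\mu rm_0/(L\phi)$, then for any $K_q$ all hypotheses of Lemma 2 hold once $\delta$ is small.

For (i), take $Y'=1$ eventually and $\Xi=\phi^\star/\phi$.

For (ii), take the same $Y$ with $r=D/2$ and $\lambda=\frac12$. It suffices that $\phi\le\phi^\star/5$ and $\phi<\mu Dm_0/(2L\phi_q)$.

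For (iii), part (i) lets us assume $\phi\ge\phi^\star$. Let $Y$ stop at

$$Y_\infty=\frac{\phi}{2\Lambda_y}\operatorname{arsinh}\frac{2g\phi^\star}{K_z\phi}.$$

By (12), we can take $\Xi=1+\phi^\star/\phi$, so $E\ge Y_\infty$. This expression increases with $\phi$ because $\operatorname{arsinh}$ is concave on $[0,\infty)$. Its value at $\phi=\phi^\star$ is the stated bound. ∎

Finite-time position laws correspond to a layer of zero width, and they fail at every wind level.

**Corollary 1 (Power-rate laws).** *In QSMC with $\mu>0$, replace $u_i$ by $K_i|s_i|^\beta\operatorname{sgn}s_i$, where $0<\beta<1$. For all $D>0$ and $y_0>0$, some wind of level $D$ and some initial state give $|\xi_y(t)-y_0|\le1$ for all $t$. Hence there is no global ultimate bound.*

*Proof.* Use the stationary virtual flight $\bar\xi=(y_0,z_0)$, $\bar\theta=0$, with $z_0>0$. The proof of Lemma 2 then needs only that $u$ is smooth near $\bar s$, with $k_i=\Lambda_i+du_i/ds_i$. We have $\dot{\bar p}=0$ and $|\bar s_q|\le\Lambda_q$. As $z_0\downarrow0$, we have $\bar d\to0$ and $|\bar a_z|\to\infty$. The lemma applies with $r=D/2$ and $\lambda=\frac12$. ∎

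### B. Sharpness of the critical width

The winds above use very fast ripples. We now show that, in the small-wind limit, no other planar waveform moves the threshold. Since $\dot\omega_d$ has no uniform bound, no constant gain dominates the uncertainty pointwise. We bound the mean square of the roll rate instead.

**Theorem 2 (Sharpness in the plane).** *Consider QSMC under Assumptions 1–3, with $\mu>0$ and $\rho\sin^2\vartheta^\star<1$. Fix $\alpha>1$ and set $\phi=\alpha\phi^\star$. There are positive $C,\phi_q^0,K_q^0$, independent of $D$, with the following property. For each $\phi_q\le\phi_q^0$ and $K_q\ge K_q^0$, and all sufficiently small $D$, every flight from hover in a planar wind of level $D$ satisfies $\|\xi(t)\|\le C\phi$ for all $t$.*

*Proof.* We first choose constants from a frozen linear system, then reduce the closed loop to that system, and finally construct a barrier for $\zeta$.

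Put $\sigma=s/\phi$, $w=d/\phi$ and $w_0=D/\phi$. The number $w_0$ does not depend on $D$, and (11) gives

$$
\mu w_0K_z\sin\vartheta^\star\cos\vartheta^\star/g=Q(\vartheta^\star)/\alpha. \tag{13}
$$

*Step 1: The frozen system.* Regard $\theta=\rho(\zeta+\theta_d)$ and $F=(\kappa\cdot b)b$ as functions of $(\kappa,\zeta)$. For $|\zeta|<\vartheta^\star$, define

$$\kappa^\circ=(-g\tan\zeta,\ g),\qquad \sigma^\circ=\big(\operatorname{artanh}(g\tan\zeta/K_y),\ 0\big),\qquad \ell=\operatorname{diag}(K_i\operatorname{sech}^2\sigma_i^\circ).$$

At $\kappa=\kappa^\circ(\zeta)$ we have $\theta=0$, $F=ge_3$, and

$$
M:=\frac{\partial F}{\partial\kappa}=\begin{pmatrix}\rho\cos^2\zeta&\rho\sin\zeta\cos\zeta\\-\rho\sin\zeta\cos\zeta&1-\rho\sin^2\zeta\end{pmatrix}.
$$

The first row of $M$ equals $g\,\partial\theta/\partial\kappa$. The symmetric part of $M$ is positive definite. Hence, with $A=M\ell$, the matrix $-A$ is Hurwitz with Lyapunov function $V=X^\top\ell X$.

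Let $A_1$ be the first row of $A$. The system $X'=-A(X+w)$ with output $A_1(X+w)$ has transfer functions

$$
(G_y,G_z)(\lambda)=\frac{(A_{11}\lambda^2+\lambda\det A,\ \ A_{12}\lambda^2)}{\lambda^2+\lambda\operatorname{tr}A+\det A}.
$$

As $\zeta\uparrow\vartheta^\star$, both $A_{11}$ and $\det A$ tend to zero. Also, $\operatorname{tr}A$ has a positive limit and $A_{12}\to\rho K_z\sin\vartheta^\star\cos\vartheta^\star$.

Once $(\operatorname{tr}A)^2\ge2\det A$, the denominator has modulus at least $\max\{|\lambda|^2,|\lambda|\operatorname{tr}A\}$ on the imaginary axis. Thus

$$\|G_y\|_\infty\le A_{11}+\det A/\operatorname{tr}A,\qquad \|G_z\|_\infty\le A_{12}.$$

By (13), we can choose $\vartheta_1\in(0,\vartheta^\star)$ and numbers $\gamma_i>\|G_i\|_\infty$ at $\zeta=\vartheta_1$ such that

$$N_1:=\frac{\mu w_0}{\rho g}(\gamma_y+\gamma_z)<Q(\vartheta_1).$$

With the scaled inputs $\sqrt{(\gamma_y+\gamma_z)\gamma_i}\,w_i$, the system has $H_\infty$ norm below one. Apply Lemma 1. Negative definiteness persists for nearby $\zeta$, so there are $P$ and $\vartheta_0\in(0,\vartheta_1)$ with $N_1<Q(\vartheta_0)$ and

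$$
-2X^\top PA(X+w)+\big(A_1(X+w)\big)^2\le(\gamma_y+\gamma_z)^2w_0^2 \tag{14}
$$

for all $X$, all $\zeta\in[\vartheta_0,\vartheta_1]$ and all $\|w\|_\infty\le w_0$.

For $|\zeta|\le\vartheta_1$ and the same $w$, there are also $c_1,c_2>0$ with

$$
-2X^\top\ell A(X+w)\le-c_1V+c_2. \tag{15}
$$

Let $B_X$ bound $\|X\|$ on the sets $\{V\le(c_2+1)/c_1\}$ for $|\zeta|\le\vartheta_1$. Choose $N_1<N_2<N_3<Q(\vartheta_0)$, and set

$$
B=1+\frac{\mu}{\rho g}(B_X+2w_0)\max_{|\zeta|\le\vartheta_1}\|A\|,\qquad
\delta=\frac16\Big(1-\frac{N_1^2}{N_2^2}\Big),\qquad
K_q^0=\frac{B^2}{\delta(\vartheta_1-\vartheta_0)}.
$$

Finally, choose $\phi_q^0$ with $\tanh((N_3-N_2)/\phi_q^0)\ge1-\delta$. Fix admissible $K_q$ and $\phi_q$, and let $D$, hence $\phi$, be small. The $O(\cdot)$ constants below may depend on $K_q$, but not on $D$ or on the wind.

*Step 2: Reduction.* Define

$$X=\frac{d}{dt}(\sigma-\sigma^\circ)-w=\frac{F-ge_3+\Lambda\nu}{\phi}-\frac{d\sigma^\circ}{dt}.$$

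At $t=0$, the quantities $\zeta,p,X,\sigma-\sigma^\circ$ all vanish. Suppose that there is a first time $T$ at which one of the following fails:

$$
|\zeta|<\vartheta_1,\qquad |p|<B+1,\qquad \|X\|<B_X+1,\qquad \|\sigma-\sigma^\circ\|<\sqrt\phi. \tag{16}
$$

On $[0,T]$, $\sigma$ is bounded. Hence $s,\xi,\nu=O(\phi)$, $\kappa-\kappa^\circ=O(\sqrt\phi)$, and $|\theta_e|<\pi$. Next, $\dot\zeta$ and $\dot\sigma$ are bounded, so $\dot\nu=O(\phi)$. It follows that $\dot\kappa$, $\dot\theta_e$ and $\ddot\zeta$ are bounded.

The definition of $X$ gives $F-ge_3=O(\phi)$. Taylor's formula then gives $M(\kappa-\kappa^\circ)=O(\phi)$. Since $\det M=\rho\cos^2\zeta$,

$$
\kappa-\kappa^\circ,\quad \sigma-\sigma^\circ,\quad \theta,\quad \theta_e-\zeta\quad\text{are all }O(\phi). \tag{17}
$$

Consequently $\frac{d}{dt}(\kappa-\kappa^\circ)=-\ell(X+w)+O(\phi)$. Both $F$ and $\theta$ are constant along the curve $\zeta\mapsto(\kappa^\circ(\zeta),\zeta)$. The chain rule therefore gives

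$$
\phi\dot X=-A(X+w)+O(\phi),\qquad g\dot\theta=-A_1(X+w)+O(\phi). \tag{18}
$$

By (15), $\phi\dot V\le-c_1V+c_2+1$ for small $\phi$, so $\|X\|\le B_X$. Put $n=(1-1/\rho)\dot\theta$. Then $|n|\le B$ by (18). Since

$$\dot p=-K_q\tanh\big((p+n)/\phi_q\big),$$

we obtain $|p|\le B$. Thus only the first condition in (16) can fail. By reflection in the vertical axis, we may assume $\zeta(T)=\vartheta_1$.

*Step 3: The barrier.* Let $T_0$ be the last time before $T$ at which $\zeta=\vartheta_0$. On any subinterval of $[T_0,T]$ of length $h$, equations (14), (17) and (18) give

$$\int n\,dt=O(\phi),\qquad \int n^2\,dt\le\big(N_1^2+O(\phi)\big)h+O(\phi).$$

When $p\ge N_3$, we have

$$\tanh\frac{p+n}{\phi_q}\ge1-\delta-\frac{(n-N_2)^2}{2N_2^2}.$$

Indeed, for $n\ge-N_2$ the left side is at least $1-\delta$, and for $n<-N_2$ the right side is below $-1$.

Integrate this inequality over a subinterval on which $p\ge N_3$. The right side integrates to at least $(2\delta-O(\phi))h-O(\phi)$. Hence the increment of $p$ is at most $-\delta K_qh+O(\phi)$. A maximal such subinterval begins either at $T_0$ or with $p=N_3$. Therefore

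$$p(t)\le\max\{N_3,\ B-\delta K_q(t-T_0)\}+O(\phi)\qquad\text{on }[T_0,T].$$

Since $N_3<Q(\vartheta_0)$, equations (6) and (17) give $\dot\zeta\le\max\{0,\ B-\delta K_q(t-T_0)\}$ for small $\phi$. It follows that

$$\vartheta_1-\vartheta_0\le\frac{B^2}{2\delta K_q}\le\frac{\vartheta_1-\vartheta_0}{2},$$

a contradiction. So (16) holds for all time. In particular, $|s_i|\le\phi(\sigma_y^\circ(\vartheta_1)+1)$, and $|\xi_i|\le\sup|s_i|/\Lambda_i$. ∎

### C. Winds in three dimensions

For general winds we obtain the same order, without the sharp constant. Put $\mu_{\max}=\max_i|1-\hat J_{ii}/J_{ii}|$.

**Theorem 3 (QSMC 6-DOF accuracy).** *Under Assumptions 1–3, there is $c_0>0$, depending only on $g,\Lambda,\Lambda_q$ and the position gains, with the following property. If*

$$\max\{\mu_{\max},\ D,\ \phi,\ \phi_q,\ \mu_{\max}D/\phi\}\le c_0$$

*and the constant $K_q$ is sufficiently large, then every flight from hover in a wind of level $D$ satisfies $|\xi_i(t)|\le\phi/\Lambda_i$ for all $i$ and $t$.*

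*Proof.* Set $\Omega=C_1(1+D/\phi)$, with $C_1$ to be chosen, and

$$\varepsilon=\mu_{\max}\Omega+\phi_q\le(2C_1+1)c_0.$$

Take $c_0\le\frac12$. The constants $C$ below do not depend on $C_1$ or $c_0$. Suppose that there is a first time $T$ at which one of the following fails:

$$
|s_i|<\phi,\qquad \|\kappa-ge_3\|<g/2,\qquad \|v\|<\tfrac12,\qquad \|\omega\|<\Omega. \tag{19}
$$

We begin with the attitude loop. Put $p=\hat J^{-1}J\omega-\omega_d+\Lambda_qv$, so that $p(0)=0$. By (3),

$$\dot p=-K_q\tanh(s_q/\phi_q)+\hat J^{-1}\big(\omega\times(\hat J-J)\omega\big),\qquad s_q=p+(I-\hat J^{-1}J)\omega.$$

Choose $K_q\tanh1$ larger than the norm of the gyroscopic term on $\|\omega\|\le\Omega$. On $[0,T]$ we then have $|p_i|\le2\mu_{\max}\Omega+\phi_q$, and so $\|s_q\|\le C\varepsilon$. The identity $\frac{d}{dt}\|v\|^2=q_w\,v\cdot(s_q-\Lambda_qv)$ gives $\|v\|\le C\varepsilon$. Hence also $\|\omega_e\|,\|\dot v\|\le C\varepsilon$.

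Next, consider the force error

$$\Delta=fRe_3-\kappa=\|\kappa\|R_d\big[(e_3\cdot R_ee_3)R_ee_3-e_3\big].$$

It is a smooth function of $(\kappa,v)$ on the closure of (19), and it vanishes at $v=0$. With $S=\max_{[0,T]}\|\dot\kappa\|$, we obtain $\|\Delta\|\le C\varepsilon$ and $\|\dot\Delta\|\le C\varepsilon(1+S)$.

Since $\dot s=-u+\Delta+d$, we have $|u_i|\le D+C\varepsilon$. Also $|\nu_i|\le2\phi$. The first three conditions in (19) therefore remain strict when $c_0$ and $\varepsilon$ are small.

It remains to bound $\omega$. The variable $X=\Delta-u$ satisfies $X(0)=0$ and

$$\dot X_i=-\frac{K_i}{\phi}\operatorname{sech}^2(s_i/\phi)\,(X_i+d_i)+\dot\Delta_i.$$

Thus $|\dot s_i|=|X_i+d_i|\le2D+C\phi\varepsilon(1+S)$. By (2),

$$S\le C\big(1+D/\phi+\varepsilon(1+S)\big).$$

For small $\varepsilon$, this gives $\|\omega\|\le\|\omega_e\|+CS\le C_2(1+D/\phi)$, with $C_2$ independent of $C_1$. Choose $C_1=2C_2$, and then choose $c_0$ small. No condition in (19) fails, and $|s_i|<\phi$ gives the claim. ∎

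Define the best accuracy with a thin attitude layer by

$$E^\star=\inf_{\phi>0}\ \liminf_{\phi_q\to0}\ \inf_{K_q>0}E.$$

For $\mu>0$ and $\mu_{\max},D\le c_0$, Theorem 1(iii) and Theorem 3 with $\phi=\mu_{\max}D/c_0$ give

$$c\,\mu D\le E^\star\le C\mu_{\max}D.$$

The bounds match in order when $\mu=\mu_{\max}$. With exact inertia and $D\le c_0$, Theorem 3 gives $E^\star=0$.

## VII. Adaptive Flight Control

Adaptation might seem to cure the drift in Theorem 1, because a lasting error raises the gains. A sustained drift would indeed make $K_y$ much larger than $K_z$ and weaken the ripple. We therefore make both gains grow at comparable rates and insert sparse excursions of increasing size.

**Theorem 4 (Gain overgrowth in AQSMC).** *Under Assumptions 1–3, let $\mu>0$, and fix all design parameters of AQSMC except $\phi$.*

*(i) Fix $D>0$ and any initial gains above their thresholds. For every sufficiently small $\phi$, some flight from hover in a planar wind of level $D$ satisfies*

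$$
\limsup_{t\to\infty}\|\xi(t)\|=\infty,\qquad \liminf_{t\to\infty}\frac{K_i(t)}{t}>0\quad\text{for }i=y,z,q. \tag{20}
$$

*(ii) For every $\phi>0$, (20) holds for some bounded $C^1$ planar wind and some initial state and gains.*

*Proof.* We first construct profiles in the slow time $\hat t=\phi t$. They will not depend on $\phi$. For smooth $\Sigma_y,\Sigma_z\ge0$, put

$$H_i(\sigma)=\sigma\tanh(\sigma-\epsilon_i),\qquad \mathcal K_i=K_i(0)+\Gamma_i\int_0^{\hat t}H_i(\Sigma_i),\qquad U_i=\mathcal K_i\tanh\Sigma_i.$$

Let $\Sigma_z$ vanish on $[0,2]$, then rise to $\epsilon_z+1$ and stay there. Let $\Sigma_y$ vanish near $0$ and rise to a level $\Sigma_0>\epsilon_y$ before $\hat t=1$. Afterwards, set

$$\Sigma_y(\hat t)=\Sigma_0+\sum_{n\ge1}n\,\psi\big((\hat t-n^4)/n^2\big),$$

where $\psi\in C_c^\infty(0,1)$ is nonnegative with maximum one. Since $H_i\ge-\epsilon_i$, both rises can be made short enough that $\inf\mathcal K_i>K_i^{\rm th}$.

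The $n$th bump has area $O(n^3)$. Hence both $\mathcal K_y$ and $\mathcal K_z$ lie between positive multiples of $1+\hat t$, although $\Sigma_y$ is unbounded. For $\hat t\ge2$,

$$U_z\le K_z(0)+\Gamma_z(\epsilon_z+1)\hat t,\qquad U_y\ge\Gamma_yH_y(\Sigma_0)\tanh(\Sigma_0)\,(\hat t-1).$$

Choose $\Sigma_0$ so large that $U_z\le\min\{1,D/(4g)\}\,U_y$ everywhere. For part (ii), use $D=1$ in this choice.

The first three derivatives of $\Sigma$ are bounded and tend to zero, and $\Sigma_y=O(1+\hat t^{1/4})$. Therefore $U'/(1+\hat t)$ and $U''/(1+\hat t)$ are bounded and tend to zero.

Now define a virtual flight by

$$\bar s(t)=\phi\,\Sigma(\phi t),\qquad \bar\xi(0)=0,\qquad \bar\theta=-\arctan(U_z/U_y),$$

with $\bar\theta=0$ for $\hat t\le2$. By (4), $\bar K_i(t)=\mathcal K_i(\phi t)$. By construction, $U\cdot\bar b=0$ and $|\bar\theta|\le\pi/4$.

Below, $o(1)$ denotes a quantity that tends to zero in both of two limits: uniformly in $t$ as $\phi\to0$, and as $t\to\infty$ for fixed $\phi$. Since $\dot{\bar\nu}+\Lambda\bar\nu=\phi^2\Sigma'(\phi t)$, the signals $\bar\nu,\dot{\bar\nu},\ddot{\bar\nu}$ are $o(1)$. Thus

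$$\bar\kappa=ge_3-U+o(1),\qquad \bar\kappa\cdot\bar b=g\cos\bar\theta+o(1),\qquad \|\bar d\|=g|\sin\bar\theta|+o(1)\le D/4+o(1).$$

In either limit, we eventually have $|\bar\theta_e|<\pi/2$ and $\|\bar\kappa\|\ge c(1+\hat t)$. The first two time derivatives of $\bar\theta$ and $\bar\theta_d$ are then $o(1)$. Hence $\dot{\bar p}=o(1)$, and eventually $|\bar s_q|\le\Lambda_q$.

Finally, (8) gives

$$
\|\bar a\|_1\ge\frac{|\bar\kappa_z|\,\mathcal K_y\operatorname{sech}^2\Sigma_y+|\bar\kappa_y|\,\mathcal K_z\operatorname{sech}^2\Sigma_z}{\phi\|\bar\kappa\|^2}\ge\frac c\phi .
$$

For $\hat t\le1$, the first term suffices, since $\bar\kappa_z=g$ and $\Sigma_y\le\Sigma_0$. For $\hat t\ge1$, the second suffices, since $|\bar\kappa_y|$, $\mathcal K_z$ and $\|\bar\kappa\|$ are all comparable to $1+\hat t$.

For (i), take $r=D/2$ and $\lambda=\frac12$. For small $\phi$, the flight is regular, starts from hover, and satisfies the hypotheses of Lemma 2.

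For (ii), keep $\phi$ fixed and restart the flight at a sufficiently late time. Take $\lambda=\frac12$, then $r$ large enough for (9), and then a wind level above $r+\sup\|\bar d\|_\infty$.

In both cases $\bar\xi_y=(\bar s_y-\bar\nu_y)/\Lambda_y$ is unbounded, and Lemma 2 gives (20). ∎

These flights satisfy Assumptions 1–3 of [1] and keep $\|\kappa\|$ away from zero. They therefore contradict Theorem 4 of [1]. The argument in [1] infers a bound on the jerk, and then on $\dot\omega_d$, from a bound on $d$ alone. The jerk contains $\dot d$, so this inference fails.

## VIII. Conclusion

We showed that a roll inertia error limits what thinner position layers can achieve in cascaded quaternion SMC. With a thin attitude layer and small planar winds, and under the conditions of Theorem 2, the worst-case error changes from infinite to $O(\phi)$ at the width (11). The adaptation law of [1] does not restore boundedness.

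For the free-flight values in [1], namely $K_y=4$, $K_z=3.5$, $\Lambda_y=3$ and $\Lambda_q=8$, formula (11) gives $\phi^\star\approx0.081\,\mu D$ in SI units. The inertia condition in Theorem 2 holds for all $\rho\le7$. With a 20% inertia error and $D=2\ \mathrm{m/s^2}$, the critical width is about $0.032$ m/s and the bound in Theorem 1(iii) is about $1.3$ cm. The flights in [1] used $\phi=1.25$ m/s and a thick attitude layer.

Our winds are tailored to the controller, and in the adaptive example the ripple period tends to zero. We do not claim that typical turbulence produces these trajectories. The lower bounds also do not rule out designs that filter the attitude reference, let $K_q$ follow $|\dot\omega_d|$, or increase $\Lambda_q$ or $\phi_q$ as $\phi$ decreases. The sharp constant for winds in three dimensions remains open.
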